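# Selecting Undominated CVaR Optima via Slowly Growing Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Value at Risk (CVaR) depends on only part of the reward distribution, so a CVaR optimum may be stochastically dominated. We ask which optimum is found by the sampling algorithm of Tamar, Glassner, and Mannor, and show that the batch schedule decides. Let $n_i$ be the batch size, let $t_i$ be the sum of the step sizes, and suppose that $(\log t_i)/n_i\to\rho$. Then the algorithm for level $\alpha$ also optimizes at every quantile level $u$ with $\mathrm{KL}(\alpha\|u)<\rho$, and this threshold is sharp. In tabular reinforcement learning, it is guaranteed to spend all but a vanishing fraction of its time near undominated policies if and only if $n_i=o(\log t_i)$. For discrete rewards, we identify the selection rule as lexicographic. We also show that importance sampling can reverse the selection.

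## 1 Introduction

For a reward $R$ whose distribution depends on a parameter $\theta$, the CVaR at level $\alpha\in(0,1)$ is
$$\Phi_\alpha(\theta)=\frac1\alpha\int_0^\alpha\nu_u(\theta)\,du,$$
where $\nu_u(\theta)$ is the $u$-quantile of $R$. Tamar, Glassner, and Mannor (2015), henceforth TGM, maximize it with a stochastic gradient algorithm, `CVaRSGD`. Its gradient estimator, `GCVaR`, uses the empirical quantile of a batch and is therefore biased. Their convergence theorem requires the batches to grow fast enough that the total effect of the bias is finite.

The CVaR ignores everything above the $\alpha$-quantile, as well as the spread of the outcomes below it. A Tetris player who has already beaten that quantile may lose at once without changing the objective. Thus, CVaR optima can differ greatly, and the exact gradient cannot tell them apart. This raises a question: *which optimum does `CVaRSGD` select, and can the batches grow too fast?*

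In this work, we show that the bias makes the selection. Define the *reach* of a schedule as $\rho=\lim(\log t_i)/n_i$, and let
$$I(u)=\alpha\log\frac\alpha u+(1-\alpha)\log\frac{1-\alpha}{1-u}.$$
For any smooth parametric family, the algorithm does not settle at a point that can be locally improved on the quantiles $\{u:I(u)<r\}$, for any $r\le\rho$. Improvements that require a larger radius can be missed forever. The schedule suggested by TGM has reach zero. With infinite reach, the same algorithm selects undominated policies in every finite-horizon tabular problem. Exact gradient ascent has no such guarantee.

In addition, we prove that slow schedules still lead to stationary points of the CVaR. None of our results requires the reward to have a density.

**Related Work.** The closest result is due to Greenberg et al. (2022), who named the phenomenon *blindness to success*. If the worst $\beta$ fraction of the returns are all equal, with $\beta>\alpha$, they bound the probability of moving within $m$ steps of batch size $N$ by $me^{-2N(\beta-\alpha)^2}$. That is an obstruction at one kind of plateau. Our results are positive, cover arbitrary bounded rewards, and describe where the algorithm ends up. Existing remedies alter the objective or the update (Greenberg et al. 2022; Mead et al. 2025; Luo and Delage 2026). Rigter et al. (2022) break ties between CVaR optima by explicit planning.

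The idea that a batch estimator is unbiased for a batch objective is known. See Levy et al. (2020) for the case where $\theta$ does not affect the distribution, and Parmas et al. (2026) for likelihood-ratio gradients of order statistics. Proposition 1 is an instance of it.

The form of our criterion, and the word *depth*, follow Hajek's (1988) theorem on simulated annealing. Selection by slowly vanishing perturbations is familiar in convex optimization (Cabot 2005). Here the problem is nonconvex, and the perturbation comes from the estimator itself. Our proofs use the Moreau envelope as in Davis and Drusvyatskiy (2019), a reparameterization of objective values in the spirit of Kurdyka (1998), and the quantitative Sard theorem of Yomdin (1983).

## 2 A Formula for the Expected Update

In this section we express the mean of `GCVaR` as a CVaR-type gradient taken at a random quantile.

Let $X$ have a density $f(x;\theta)>0$ with respect to a fixed measure, where $\theta\in\mathbb R^d$. Let the reward $R\in[-b,b]$ be a function of $X$, with C.D.F. $F(z;\theta)$ and quantiles $\nu_u(\theta)=\inf\{z:F(z;\theta)\ge u\}$. The parameter is restricted to a set $\Theta$.

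**Assumption 1.** $\Theta$ is a compact convex polytope. The function $\log f(x;\cdot)$ is infinitely differentiable, and each derivative of positive order is bounded, uniformly in $x$ and locally uniformly in $\theta$.

This holds for softmax policies with bounded features and a bounded horizon. We write $\nabla$ for the gradient in $\theta$, and $K$ for a bound on $\|\nabla\log f\|$ over $\Theta$. The letter $C$ denotes constants that do not depend on the batch size or the iteration.

Define the *shortfall*
$$G(z;\theta)=\mathbb E^\theta(z-R)_+=\int_{-b}^zF(y;\theta)\,dy.$$
Then $\Phi_\alpha(\theta)=\max_z\{z-G(z;\theta)/\alpha\}$, and the maximizers form the interval $Q(\theta)$ of $\alpha$-quantiles (Rockafellar and Uryasev 2002). We say that $\theta^*$ *dominates* $\theta$ if $G(\cdot;\theta^*)\le G(\cdot;\theta)$ and the two functions differ. This is second-order stochastic dominance, and it implies that the CVaR of $\theta^*$ is at least that of $\theta$ at every level.

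Given $N>1/\alpha$ independent samples, let $k=\lceil\alpha N\rceil$ and let $\tilde v$ be the $k$-th smallest reward. The `GCVaR` estimate is
$$\Delta_N=-\frac1{\alpha N}\sum_{j=1}^N\nabla\log f(X_j;\theta)\,(\tilde v-R_j)_+ .$$
Fewer than $\alpha N$ terms are nonzero, so $\|\Delta_N\|\le2bK$. With $S_{N,u}$ a binomial $(N,u)$ variable, set
$$W_N(u)=\frac1N\,\mathbb E\min(S_{N,u},k-1),\qquad J_N(\theta)=b-\frac1\alpha\int_{-b}^bW_N(F(z;\theta))\,dz.$$

**Proposition 1.** *Let Assumption 1 hold, and let $V_N$ be the $(k-1)$-th smallest of $N-1$ independent rewards. Then*
$$\mathbb E^\theta\Delta_N=\nabla J_N(\theta)=-\frac1\alpha\,\mathbb E^\theta\big[\nabla G(V_N;\theta)\big].\tag{1}$$

*Proof.* Write $(\tilde v-R_j)_+=\int\mathbf 1\{R_j\le z<\tilde v\}\,dz$. When $R_j\le z$, we have $z<\tilde v$ exactly when at most $k-2$ of the other rewards are at most $z$. The latter event is independent of $X_j$, and has probability $\Pr(V_N>z)=W_N'(F(z;\theta))$. Also, $\mathbb E^\theta[\nabla\log f(X;\theta)\mathbf 1\{R\le z\}]=\nabla F(z;\theta)$. Hence all three expressions equal $-\alpha^{-1}\int\nabla F(z;\theta)\Pr(V_N>z)\,dz$. ∎

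We shall need two facts about $V_N$. First, it has the law of $\nu_{\xi_N}(\theta)$, where $\xi_N\sim\mathrm{Beta}(k-1,N-k+1)$. The density of $\xi_N$ at $u$ is $(N-1)\Pr(S_{N-2,u}=k-2)$. Stirling's formula therefore gives, for fixed $u\in(0,1)$ and $h,r>0$,
$$\Pr(u-h\le\xi_N\le u)\ge e^{-NI(u)-o(N)},\qquad\Pr(I(\xi_N)\ge r)\le e^{-Nr+o(N)}.\tag{2}$$
Second, the likelihood ratio of one sample is at most $e^{K\|\theta'-\theta\|}$. Thus, for $\psi\ge0$ and $\theta,\theta'\in\Theta$,
$$\mathbb E^{\theta'}\psi(V_N)\le e^{KN\|\theta'-\theta\|}\,\mathbb E^{\theta}\psi(V_N).\tag{3}$$

## 3 CVaR Optimization with Slowly Growing Batches

The `CVaRSGD` algorithm draws a fresh batch at each iteration and sets
$$\theta^{i+1}=\Gamma(\theta^i+\epsilon_i\Delta_{n_i}),$$
where $\Gamma$ is the Euclidean projection onto $\Theta$. We measure time by $t_i=\sum_{j\le i}\epsilon_j$.

**Assumption 2.** The schedule is deterministic, with $\epsilon_i>0$, $t_i\to\infty$ and $\epsilon_i=O(t_i^{-2})$. The batch sizes $n_i>1/\alpha$ are nondecreasing and unbounded. The reach $\rho=\lim(\log t_i)/n_i\in[0,\infty]$ exists.

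The step sizes $\epsilon_i=i^{-a}$ qualify for $2/3\le a\le1$. When $a<1$, batches $n_i\sim c\log i$ have reach $(1-a)/c$. TGM suggest $\epsilon_i=1/i$ and $n_i=(\log i)^4$, in order that $\sum\epsilon_in_i^{-1/2}<\infty$. This condition forces $t_i=O(n_i^{1/2})$, and hence $\rho=0$.

Since $\sum\epsilon_it_i^{-s}<\infty$ for every $s>1$, Assumption 2 implies
$$\sum_i\epsilon_i^2<\infty,\qquad\sum_i\epsilon_ie^{-rn_i}<\infty\quad\text{for every }r>\rho.\tag{4}$$
In the same way, $\rho>0$ implies $\sum n_i\epsilon_i^2<\infty$.

Our main tool is a bound on the first-order gap
$$g_N(\theta)=\max_{\theta'\in\Theta}\nabla J_N(\theta)\cdot(\theta'-\theta)\ge0.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold. Then w.p. 1, for every $\eta>0$,*
$$\sum_{j\le i}\epsilon_j\,g_{n_j}(\theta^j)=O\big(n_i^{d+2}\,t_i^\eta\big).$$

The proof is given in Appendix A. The usual ascent argument controls the *squared* gap. It would give $t_i^{1/2}$ in place of $t_i^\eta$, and lose a factor of two in the threshold.

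We next verify that slow growth does not sacrifice the original objective. Call $\theta$ *stationary* if there is a $z\in Q(\theta)$ with $\nabla G(z;\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. Under the assumptions of TGM this is the usual first-order condition, since their formula reads $\nabla\Phi_\alpha=-\nabla G(\nu_\alpha;\theta)/\alpha$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\sum n_i\epsilon_i^2<\infty$. Suppose that $a_i=(\lceil\alpha n_i\rceil-1)/n_i$ satisfies $\sum|a_{i+1}-a_i|<\infty$. Then w.p. 1, $\Phi_\alpha(\theta^i)$ converges and every limit point of $\theta^i$ is stationary.*

The condition on $a_i$ only concerns rounding. It holds if every $\alpha n_i$ is an integer, or if every $n_i$ is a power of two. The proof is given in Appendix B.

## 4 Selection Among Optima

In this section we determine which stationary points the algorithm discards. Define the *window* of radius $r$ by
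$$Z_r(\theta)=\{\nu_u(\theta):u\in(0,1),\ I(u)<r\}.$$
For $0<r<\infty$, we call $\theta\in\Theta$ *improvable at radius $r$* if there is a continuous $D:[-b,b]\to\mathbb R$ such that:

- **(a)** $D\ge0$ on $Z_r(\theta)$, and $D>0$ at some point of $Z_r(\theta)$.
- **(b)** For every $\theta'\in\Theta$ close enough to $\theta$, there is a $\theta''\in\Theta$ with $-\nabla G(z;\theta')\cdot(\theta''-\theta')\ge D(z)$ for all $z\in[-b,b]$.

That is, a feasible direction lowers the shortfall somewhere in the window and raises it nowhere in the window. It may raise it elsewhere. The *depth* of $\theta$ is the infimum of such radii, or $\infty$ if there are none. In Section 5 we remove the local condition (b) for tabular policies.

Let $T_i(U)=\sum_{j\le i}\epsilon_j\mathbf 1\{\theta^j\in U\}$ be the time spent in $U$. Following Bolte, Pauwels, and Ríos-Zertuche (2020), we call $\theta$ an *essential limit point* if $\limsup T_i(U)/t_i>0$ for every neighborhood $U$ of $\theta$. By compactness such points exist, and the fraction of time spent outside any neighborhood of their set tends to zero. If the iterates converge, their limit is the only such point.

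**Theorem 4.** *Let Assumptions 1 and 2 hold. Then w.p. 1, every $\theta$ that is improvable at a radius $r$ has a neighborhood $U$ with*
$$T_i(U)=O\big(e^{rn_i}t_i^\eta\big)\quad\text{for every }\eta>0.$$
*Consequently, every essential limit point has depth at least $\rho$.*

*Proof.* Choose $u$ with $I(u)<r$ and $D(\nu_u(\theta))>0$. The quantile function is left-continuous, so $D(\nu_{u'}(\theta))$ is bounded below by a positive constant for $u'$ in an interval ending at $u$. Moreover, $D(\nu_{u'}(\theta))<0$ requires $I(u')\ge r$. By (2), the positive and negative parts of $D$ satisfy
$$\mathbb E^\theta D_+(V_N)\ge e^{-NI(u)-o(N)},\qquad\mathbb E^\theta D_-(V_N)\le e^{-Nr+o(N)}.$$
Let $U$ be a ball in $\Theta$ around $\theta$ on which (b) holds, with radius $h$ satisfying $2Kh<r-I(u)$. By (1) and (3), for all $\theta'\in U$,
$$\alpha g_N(\theta')\ge\mathbb E^{\theta'}D(V_N)\ge e^{-N(I(u)+Kh)-o(N)}-e^{-N(r-Kh)+o(N)}.$$
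Set $s=(I(u)+r)/2$, so that $I(u)+Kh<s<r-Kh$. Then $g_N\ge e^{-sN}$ on $U$ for all large $N$. Since $n_i$ is nondecreasing and unbounded,
$$T_i(U)\le O(1)+e^{sn_i}\sum_{j\le i}\epsilon_jg_{n_j}(\theta^j).$$
The bound now follows from Proposition 2, whose exceptional event does not depend on $\theta$.

Finally, if $r<\rho'<\rho$, then $e^{rn_i}\le t_i^{r/\rho'}$ eventually. Taking $\eta<1-r/\rho'$ gives $T_i(U)/t_i\to0$. ∎

The next theorem shows that the part of the distribution beyond the reach cannot dislodge the iterates.

**Theorem 5.** *Let Assumptions 1 and 2 hold, let $\theta$ be interior to $\Theta$, and let $r>\rho$. Suppose that $G(z;\theta')=G(z;\theta)$ for all $z\in Z_r(\theta)$ and all $\theta'$ near $\theta$. Start the algorithm at $\theta$ with step sizes $\kappa\epsilon_i$, which leaves $\rho$ unchanged. Then, for every neighborhood $U$ of $\theta$, the probability of converging to a point of $U$ tends to one as $\kappa\to0$.*

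*Proof.* Fix $s\in(\rho,r)$. By (1)–(3), $\|\nabla J_N\|\le Ce^{-sN}$ on a small enough closed ball around $\theta$, contained in $U$ and in the interior of $\Theta$. For small $\kappa$, the projection is inactive up to and including the first exit from this ball. The displacement, stopped at that exit, is the sum of two terms. One is a drift of total length at most $C\kappa\sum\epsilon_ie^{-sn_i}$. The other is a martingale of variance at most $C\kappa^2\sum\epsilon_i^2$. Both converge by (4), and Doob's inequality shows that the probability of an exit vanishes with $\kappa$. ∎

In Appendix D we give two-armed bandits in which this happens at points of any prescribed depth $r>\rho$. Thus, *the bound $\rho$ in Theorem 4 cannot be increased*, on either side of $\alpha$.

### The Effect of Importance Sampling

TGM also propose an importance sampling (IS) version of the algorithm. It tilts the transitions of a Markov decision problem (MDP) toward states of low value, and uses a weighted empirical quantile. One might expect this to affect only the speed of convergence. It can also change the limit.

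**Proposition 6.** *Let $\alpha\le1/4$, and let Assumption 2 hold with $\rho=\infty$. Consider two actions, of which one always fails and the other succeeds with probability $3/5$. Let the policy have a single logit in $[-B,B]$. Then `CVaRSGD` converges w.p. 1 to the best policy in this class. Its IS version, with tilt parameter $\omega=\log6$, converges w.p. 1 to the worst.*

The proof and a simple repair are given in Appendix E.

## 5 Application to Reinforcement Learning

We now turn Theorem 4 into a comparison with *all* policies in a tabular class.

Consider a finite acyclic MDP in which every state is reachable. We assume that the law of the return $R$, given the state-action trajectory, depends only on the terminal state. Every finite MDP with a finite horizon and bounded rewards takes this form when states are replaced by state-action histories. If the rewards take finitely many values, one may instead append the time and the accumulated reward to the state.

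We use softmax policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ with $\Theta=[-B,B]^d$, for any $B>0$. Assumption 1 then holds.

**Theorem 7.** *Let Assumption 2 hold. Then w.p. 1, every essential limit point $\theta$ has the following property. For every $0<r\le\rho$ and every $\theta^*\in\Theta$,*
$$G(\cdot;\theta^*)\le G(\cdot;\theta)\text{ on }Z_r(\theta)\quad\Longrightarrow\quad G(\cdot;\theta^*)=G(\cdot;\theta)\text{ on }Z_r(\theta).\tag{5}$$
*If $\rho=\infty$, then no policy in $\Theta$ dominates $\theta$.*

*Conversely, let $\rho<\infty$ and $\delta>0$. There are a two-armed bandit, a bound $B$ and an initial policy for which, with probability at least $1-\delta$, the iterates converge to a dominated policy.*

*Proof.* In Appendix C we show that for any $\theta,\theta^*\in\Theta$, condition (b) holds with $D=\kappa\,(G(\cdot;\theta)-G(\cdot;\theta^*))$ for some $\kappa>0$. If (5) fails, then $D\ge0$ on $Z_r(\theta)$, and $D(\nu_u(\theta))>0$ for some $u$ with $I(u)<r$. The depth of $\theta$ is then at most $I(u)<\rho$, contradicting Theorem 4.

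Now let $\rho=\infty$ and $D\ge0$ everywhere. By (5), $D$ vanishes on $Z_\infty(\theta)$, which is dense in the support of $R$. This support is common to all policies. Hence $D$ is zero below it, affine on each of its gaps, and constant above it. Since $D$ is continuous, $D\equiv0$, and $\theta^*$ does not dominate $\theta$.

The converse is proved in Appendix D. ∎

For discrete returns, (5) is an explicit selection rule. Let $\rho=\infty$, let $R$ take finitely many values, and let $\theta$ be an essential limit point. Give each value $z$ the distance $e(z)=\inf\{I(u):\nu_u(\theta)=z\}$, so that $Z_r(\theta)=\{z:e(z)<r\}$. Suppose that the distances are distinct, and list the values as $z_1,z_2,\dots$ by increasing distance. Applying (5) to each window in turn shows that $\theta$ *lexicographically minimizes*
$$\big(\,\mathbb E(z_1-R)_+,\ \mathbb E(z_2-R)_+,\ \dots\big)$$
*over all of $\Theta$.* Here $z_1=\nu_\alpha(\theta)$ and $F(z_1-;\theta)<\alpha<F(z_1;\theta)$. So $\Phi_\alpha=z_1-G(z_1;\cdot)/\alpha$ near $\theta$, and the first coordinate says that $\theta$ is a local CVaR maximum. The remaining coordinates break ties, working outward from the VaR in both directions.

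Another consequence concerns goal-reaching problems, where $R\in\{0,1\}$. Every undominated policy then maximizes the probability of success. Thus, under the conditions of Theorem 3 with $\rho=\infty$, the value $\Phi_\alpha(\theta^i)$ converges w.p. 1 to its *global* maximum over $\Theta$, from every initial policy.

## 6 Conclusion and Future Work

We showed that the batch schedule of `CVaRSGD` determines how much of the reward distribution the algorithm optimizes, and we found the exact threshold. Sub-logarithmic growth removes dominated solutions without any change to the objective or the update.

The guarantees are asymptotic, and the relevant times are exponential in the batch size. They do not assert global CVaR optimality in general. The selection results concern essential limit points, and whether they extend to all limit points remains open. So does the threshold for step sizes that decay more slowly than Assumption 2 permits.

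## A Proof of Proposition 2

We use the following result.

**Theorem 8** (Yomdin 1983; Yomdin and Comte 2004). *Let $p$ be a polynomial of degree at most $m$ on a ball of radius $h$ in $\mathbb R^d$. The set $\{p(x):\|\nabla p(x)\|\le\gamma\}$ can be covered by $C(d,m)$ intervals of length $\gamma h$.*

The idea is that the iterates can move slowly only while the objective lies in a small set of values, and that the objective must keep increasing through this set.

**Smoothness.** The function $W_N'$ is a Bernstein polynomial of degree $N-1$ with coefficients in $[0,1]$. Hence $|W_N^{(m)}|\le(2N)^{m-1}$ on $[0,1]$. By Assumption 1, the $\theta$-derivatives of $F$ are locally bounded, uniformly in $z$. So the derivatives of $J_N$ of order $m\ge1$ are at most $C_mN^{m-1}$ within distance one of $\Theta$. In particular, $\|\nabla J_N\|\le C_1$, and $\nabla J_N$ has a Lipschitz constant $L=C_0N\ge1$.

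**One step.** Fix $N$, write $J=J_N$, and define on $\Theta$
$$M(\theta)=\max_{y\in\Theta}\{J(y)-L\|y-\theta\|^2\},\qquad v(\theta)=2L(\hat\theta-\theta),$$
where $\hat\theta$ is the maximizer, which is unique by strong concavity. Optimality gives
$$(\nabla J(\hat\theta)-v)\cdot(y-\hat\theta)\le0\quad\text{for all }y\in\Theta.\tag{6}$$
Taking $y=\theta$ yields $\nabla J(\hat\theta)\cdot v\ge\|v\|^2$, so $\|v\|\le C_1$. Since $\|\nabla J(\theta)-\nabla J(\hat\theta)\|\le\|v\|/2$, we obtain
$$\nabla J(\theta)\cdot v\ge\tfrac12\|v\|^2,\qquad g_N(\theta)\le C\|v\|.\tag{7}$$
For the second bound, split $y-\theta=(y-\hat\theta)+v/(2L)$ and use (6).

Now take $y=\hat\theta$ in the definition of $M$ at the next iterate. Since $\Gamma$ is nonexpansive and $\Delta_N$ is bounded,
$$M(\Gamma(\theta+\epsilon\Delta_N))\ge M(\theta)+\epsilon\,v\cdot\Delta_N-CN\epsilon^2.\tag{8}$$

**Near-critical values.** Fix $\eta>0$. For $0<\gamma\le C_1$, let
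$$A_\gamma=\{M(\theta):\theta\in\Theta,\ \|v(\theta)\|\le2\gamma\}.$$
This set contains $\max_\Theta J$. We claim that it is covered by $CN^d\gamma^{-\eta}$ intervals of length $\gamma$, with $C$ independent of $\gamma$.

Suppose $\|v\|\le2\gamma$. Then $|M(\theta)-J(\hat\theta)|=\|v\|^2/(4L)\le C\gamma$. The point $\hat\theta$ lies in the relative interior of a face of $\Theta$. By (6), the restriction of $J$ to that face has gradient of norm at most $2\gamma$ at $\hat\theta$.

Choose $m\ge2$ with $d/(m-1)\le\eta$. Cover each face by $Ch^{-d}$ balls in its affine hull, centered in the face, of radius $h=(\gamma/C_1)^{1/(m-1)}/N$. On each ball, the restriction of $J$ is within $C\gamma$ of its Taylor polynomial of degree $m-1$, both in value and in gradient. By Theorem 8, each ball contributes at most $C$ intervals of length $\gamma$. There are finitely many faces, so the claim follows.

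**Reparameterization.** Define
$$\varphi(x)=\int_{-\infty}^x e^{-\mathrm{dist}(y,A_\gamma)/\gamma}\,dy.$$
Then $0<\varphi'\le1$, and $\varphi'=1$ on $A_\gamma$. By the claim, $0\le\varphi\le CN^d\gamma^{1-\eta}$. Since $\log\varphi'$ is $(1/\gamma)$-Lipschitz,
$$\varphi(x+y)\ge\varphi(x)+\varphi'(x)\,(y-y^2/\gamma)\quad\text{for }|y|\le\gamma.\tag{9}$$

Consider the block of consecutive iterations $j$ with $n_j=N$ and $\tau\le t_j<2\tau$, where $\tau=2^l$. On this block,
$$\epsilon_j\le C\tau^{-2},\qquad\sum\epsilon_j\le2\tau,\qquad\sum\epsilon_j^2\le C/\tau.$$
Let $\gamma\ge1/\tau$, so that $\epsilon_j/\gamma\le C/\tau$. Write $M_j=M(\theta^j)$ and $v_j=v(\theta^j)$. If $\tau$ exceeds a constant $\tau_0$, independent of $N$, we may apply (9) with $y=\epsilon_jv_j\cdot\Delta_N$, and $y^2/\gamma\le\epsilon_j\|v_j\|^2/4$. By (1), (7) and (8),
$$\mathbb E[\varphi(M_{j+1})\mid\theta^j]\ge\varphi(M_j)+\tfrac14\epsilon_j\varphi'(M_j)\|v_j\|^2-CN\epsilon_j^2 .$$
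When $\gamma<\|v_j\|\le2\gamma$ we have $\varphi'(M_j)=1$. Summing over the block and dividing by $\gamma$ gives
$$\mathbb E\sum_j\epsilon_j\|v_j\|\mathbf 1\{\gamma<\|v_j\|\le2\gamma\}\le CN^d\gamma^{-\eta}+\frac{CN}{\tau\gamma}\le CN^d\tau^\eta.$$

**Summation.** Add these bounds over the $O(\log\tau)$ scales $\gamma=2^q/\tau\le C_1$, $q\ge0$. The iterations with $\|v_j\|\le1/\tau$ contribute at most $2$. By (7), the block sum $H_{N,l}=\sum_j\epsilon_jg_N(\theta^j)$ therefore satisfies $\mathbb EH_{N,l}\le CN^d2^{2\eta l}$. It follows that
$$H=\sum_N\ \sum_{l:\,2^l>\tau_0}N^{-d-2}\,2^{-3\eta l}H_{N,l}$$
has a finite mean, and is finite w.p. 1. The iterations outside these blocks contribute a bounded amount, so
$$\sum_{j\le i}\epsilon_jg_{n_j}(\theta^j)\le C+H\,n_i^{d+2}t_i^{3\eta}.$$
Letting $\eta\to0$ along a sequence completes the proof. ∎

## B Proof of Theorem 3

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $Y_i,P_i\ge0$ be adapted, with $\mathbb E[Y_{i+1}\mid\mathcal F_i]\le Y_i-P_i+\delta_i$, where the $\delta_i\ge0$ are deterministic and summable. Then w.p. 1, $Y_i$ converges and $\sum P_i<\infty$.

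We first bound the change of the objective. Put $W_{m,a}(u)=\mathbb E\min(S_{m,u}/m,a)$, so that $W_{n_i}=W_{n_i,a_i}$ with $a_i\in[\alpha/2,\alpha]$. This function is 1-Lipschitz in $a$.

Couple the binomials as partial sums. Given $S_{m+1,u}=j$, the variable $S_{m,u}/m$ takes values in $\{(j-1)/m,\,j/m\}$ and has mean $j/(m+1)$. The function $\min(\cdot,a)$ is affine between these values unless $j=\lceil am\rceil$. Hence, uniformly in $u$ and in $a\in[\alpha/2,\alpha]$,
$$|W_{m+1,a}(u)-W_{m,a}(u)|\le\tfrac1m\Pr(S_{m+1,u}=\lceil am\rceil)\le Cm^{-3/2}.$$
Thus $\sum_i\|J_{n_{i+1}}-J_{n_i}\|_\infty<\infty$. Also, $W_N(u)\to\min(u,\alpha)$ uniformly, so $J_N\to\Phi_\alpha$ uniformly.

Write $M^{(N)}$ for the envelope of Appendix A. For any $C_1$-Lipschitz objective and any penalty $L$, the maximizers satisfy $\|\hat\theta-\theta\|\le C_1/L$. Raising $L$ from $C_0m$ to $C_0(m+1)$ therefore changes the envelope by at most $C/m^2$. Consequently
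$$\sum_i\|M^{(n_{i+1})}-M^{(n_i)}\|_\infty<\infty,\qquad M^{(N)}\to\Phi_\alpha\text{ uniformly}.$$
By (7) and (8), the Robbins–Siegmund theorem applies to $C-M^{(n_i)}(\theta^i)$. So $\Phi_\alpha(\theta^i)$ converges, and $\sum\epsilon_ig_{n_i}(\theta^i)^2<\infty$.

Now let $\theta$ be nonstationary. The interior of $Q(\theta)$ has probability zero under $\theta$, and hence under every parameter. So $\nabla G(z;\theta)$ is affine in $z$ on $Q(\theta)$. By the minimax theorem, there are $\theta''\in\Theta$ and $c>0$ with
$$-\nabla G(z;\theta)\cdot(\theta''-\theta)\ge2c\quad\text{for all }z\in Q(\theta).$$
By continuity, for a small $r$ we have $-\nabla G(z;\theta')\cdot(\theta''-\theta')\ge c$ for all $z\in Z_r(\theta)$ and all $\theta'$ near $\theta$. By (1)–(3), $g_N\ge c/2$ on a small ball $U$ around $\theta$, for all large $N$.

The total time spent in $U$ is therefore finite, and the iterates leave $U$ after every visit. Steps have length at most $C\epsilon_i$, so each departure from the concentric ball of half the radius takes a time in $U$ that is bounded below. That smaller ball is thus visited finitely often, and $\theta$ is not a limit point. ∎

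## C Improving Directions for Tabular Policies

Let $\mu_\theta(s,a)$ be the probability of visiting $(s,a)$. It is bounded away from zero on $\Theta$, and $G(z;\theta)$ is an affine function of $\mu_\theta$. Any positive solution $\mu$ of the flow equations of the MDP is the visitation vector of the policy with logits $\log\mu$.

Fix $\theta,\theta^*\in\Theta$, and put $\delta=\mu_{\theta^*}-\mu_\theta$. For $\theta'\in\Theta$, let $x=\delta/\mu_{\theta'}$ coordinatewise. This vector is bounded uniformly in $\theta'$. For small $h$, the vector $\mu_{\theta'}+h\delta$ is positive and solves the flow equations. It therefore belongs to the logits $\theta'+\log(1+hx)$. Differentiating at $h=0$,
$$-\nabla G(z;\theta')\cdot x=G(z;\theta)-G(z;\theta^*).\tag{10}$$

It remains to make this direction feasible. Adding a constant to all logits of one state does not change the policy. So it suffices to find $\kappa>0$ such that, for all $\theta'$ near $\theta$ and all $s,a,a'$,
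$$\kappa(x_{s,a}-x_{s,a'})\le y,\qquad\text{where }y=2B-(\theta'_{s,a}-\theta'_{s,a'})\in[0,4B].$$
If $\theta_{s,a}-\theta_{s,a'}<2B$, then $y$ is bounded away from zero near $\theta$, and any small $\kappa$ works.

Otherwise $\mu_\theta(s,a)=e^{2B}\mu_\theta(s,a')$, while $\mu_{\theta^*}(s,a)\le e^{2B}\mu_{\theta^*}(s,a')$. Hence $\delta(s,a)\le e^{2B}\delta(s,a')$. Dividing by $\mu_{\theta'}(s,a)=e^{2B-y}\mu_{\theta'}(s,a')$ gives
$$x_{s,a}-x_{s,a'}\le(e^y-1)\,x_{s,a'}\le Cy,$$
and again any small $\kappa$ works.

Shifting $\theta'+\kappa x$ by a constant in each state now yields a point $\theta''\in\Theta$. By (10), it satisfies (b) with $D=\kappa\,(G(\cdot;\theta)-G(\cdot;\theta^*))$. ∎

## D Example: the Threshold is Sharp

Consider a bandit in which arm 1 is chosen with probability $\sigma=e^\theta/(1+e^\theta)$, and arm 0 otherwise. Here $\theta\in[-B,B]$, with $B$ large. Using two logits, as in Section 5, only doubles the step size while the projection is inactive.

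**Above the VaR.** Arm 0 pays $0$ and arm 1 pays $1$. Take an interior $\theta$ with $u=1-\sigma>\alpha$. The window of radius $I(u)$ is $\{0\}$, and $G(0;\cdot)=0$. Every larger window contains $1$, and increasing $\theta$ improves it. So $\theta$ has depth exactly $I(u)$, and Theorem 5 applies whenever $I(u)>\rho$.

**Below the VaR.** Let $q<\alpha/2$. Arm 0 pays $0$ with probability $q$, arm 1 pays $1$ with probability $2q$, and otherwise both pay $2$. All policies have the same CVaR, but arm 1 dominates. We have $G(2;\theta)=2q$ and $G(1;\theta)=q(1-\sigma)$. With $u=q(1+\sigma)<\alpha$, the window of radius $I(u)$ is $\{2\}$, and every larger window contains $1$. Again an interior $\theta$ has depth $I(u)$, and Theorem 5 applies whenever $I(u)>\rho$.

In both examples $I(u)$ may be any positive number, and it varies continuously with $\theta$. Limits of depth arbitrarily close to $\rho$ therefore occur.

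**The converse in Theorem 7.** In the first example there is no need to rescale the steps. We have $\Delta_N\ge0$, and by (1),
$$\mathbb E\Delta_N\le\alpha^{-1}\Pr(S_{N-1,\sigma}\ge N-k+1)\le\alpha^{-1}(2\sigma^{1-\alpha})^N.$$
Let $\bar\sigma$ be the value of $\sigma$ at $\theta^1+1$. By Markov's inequality for the stopped process, the probability of ever passing $\theta^1+1$ is at most $\alpha^{-1}\sum_i\epsilon_i(2\bar\sigma^{1-\alpha})^{n_i}$. If $\rho<\infty$, this tends to zero as $\theta^1\to-\infty$, by (4) and dominated convergence. Outside this event, the iterates increase to a dominated policy with CVaR $0$, while the optimal CVaR tends to $1$ as $B\to\infty$. ∎

## E Importance Sampling

*Proof of Proposition 6.* We keep the notation of Appendix D. Failure pays $0$ and success pays $1$. Arm 0 always fails, and arm 1 fails with probability $2/5$. All policies have CVaR $0$, and a larger $\theta$ dominates a smaller one. Without IS, (1) gives $\mathbb E\Delta_N\ge e^{-CN}$ on $\Theta$, since all $N-1$ samples succeed with probability $(3\sigma/5)^{N-1}$.

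The sampler of TGM multiplies each transition probability by $\exp(-\omega\cdot\text{value of the next state})$ and renormalizes. With $\omega=\log6$, arm 1 fails with probability $4/5$. The likelihood ratio $w$ is $1$ for arm 0, $1/2$ for a failure of arm 1, and $3$ for a success. The IS estimator $\Delta_N^{\rm IS}$ multiplies the $j$-th term of $\Delta_N$ by $w_j$, and uses
$$\tilde v=\inf\Big\{z:\sum_jw_j\mathbf 1\{R_j\le z\}\ge\alpha N\Big\}.$$
The total weight is at least $N/2$. Thus $\tilde v=1$ if the failures have total weight below $\alpha N$, and $\tilde v=0$ otherwise.

Let $Y$ be twice the failure weight of $N-1$ samples. Its summands equal $0$, $1$ and $2$ with probabilities $\sigma/5$, $4\sigma/5$ and $1-\sigma$. With $m=\lceil2\alpha N\rceil-2$, conditioning on one sample gives
$$\mathbb E\Delta_N^{\rm IS}=\frac{\sigma(1-\sigma)}\alpha\Big(\Pr(Y\le m-1)-\tfrac25\Pr(Y\le m)\Big).$$
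Let $N_0$ and $N_1$ count the summands equal to $0$ and to $1$. Changing one summand from $0$ to $1$ multiplies the probability of a configuration by four. Therefore
$$4(N-1-j)\Pr(Y=j)\le4\,\mathbb E[N_0;Y=j]=\mathbb E[N_1;Y=j+1]\le(j+1)\Pr(Y=j+1).$$
For $0\le j<m$ we have $j+1\le N/2\le N-1-j$, because $\alpha\le1/4$. Summing over $j$ gives $\Pr(Y\le m-1)\le\frac14\Pr(Y\le m)$. Hence, on all of $\Theta$,
$$\mathbb E\Delta_N^{\rm IS}\le-\frac{3\sigma(1-\sigma)}{20\alpha}\Pr(Y=0)\le-e^{-CN}.$$

By (4) and the Robbins–Siegmund theorem, $(\theta^i+B)^2$ converges and $\sum\epsilon_ie^{-Cn_i}(\theta^i+B)<\infty$. Since $\rho=\infty$, we have $\sum_{j\le i}\epsilon_je^{-Cn_j}\ge t_ie^{-Cn_i}\to\infty$. So $\theta^i\to-B$. Without IS, the same argument applied to $(B-\theta^i)^2$ gives $\theta^i\to B$. ∎

The reversal occurs because a heavily weighted failure is more likely to pull the empirical quantile down to its own value, where it escapes any penalty.

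To avoid this, draw $V_N$ from $N-1$ *unweighted* samples, and average $-\alpha^{-1}w\,\nabla\log f(X;\theta)\,(V_N-R)_+$ over any number of independent IS samples. If the weights are bounded, this estimator is bounded and has mean $\nabla J_N$. These are the only properties of $\Delta_N$ used in Theorems 3–5 and in the positive part of Theorem 7, so those results hold for it as well.
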